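# Red–Black SOR Eigenvalue Iteration at the Lanczos Rate from Randomly Perturbed Starts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-block SOR with Rayleigh quotient shifts is analyzed for a symmetric definite pencil $A-\lambda B$. The block diagonal of $A-\lambda_1B$ is assumed spectrally equivalent to $B$. The starting vector has a Gaussian component, which may be polynomially small, and its Rayleigh quotient lies in a fixed small fraction at the bottom of the spectral interval. With a prescribed increasing sequence of relaxation factors, the error in the smallest eigenvalue, relative to the spectral width, falls to $\epsilon$ in $O(\epsilon^{-1/2}\log(n/\epsilon))$ sweeps with high probability. No eigenvalue gap is needed; the constants depend on the spectral equivalence. In contrast, every constant factor in $[1,2)$, including the asymptotically optimal one, can require of order $1/\epsilon$ sweeps. A variant treats any symmetric definite pencil from a Gaussian start, given a spectrally equivalent preconditioner for $B$ and a bound on the spectrum.

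## 1. INTRODUCTION

Let $A$ and $B$ be real symmetric matrices of order $n\ge2$, with $B$ positive definite, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of

$$(A-\lambda B)x=0. \tag{1.1}$$

Ruhe [14, 15] computes $\lambda_1$ by splitting $A-\mu_sB=V_s-H_s$ and iterating

$$x_{s+1}=x_s-V_s^{-1}(A-\mu_sB)x_s,\qquad \mu_s=\mu(x_s)=\frac{(Ax_s,x_s)}{(Bx_s,x_s)}. \tag{1.2}$$

His theory guarantees the limit $\lambda_1$ when the first quotient is below $\lambda_2$. It also shows that SOR on matrices with property A has, asymptotically, the square-root speedup known from linear systems [18]. Our question is whether this speedup holds for the whole computation, from a start above arbitrarily many eigenvalues.

The natural standard is the Lanczos method, whose error after $s$ steps from a random start is $O((\lambda_n-\lambda_1)s^{-2}\log^2n)$ [11]. That bound, like those for the power method with momentum [5], uses the fact that the iterates are polynomials in one matrix. For a pencil this requires solves with $B$, or inner iterations as in [3, 8].

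In (1.2) the iteration matrices change with the shift and generally do not commute. For symmetric preconditioners there are unaccelerated estimates between consecutive eigenvalues [10], and under an angle condition on the start [1]. The accelerated estimates of [2, 13] are local. A cyclic coordinate method is shown in [12] to converge from almost every start, without a rate. For general nonconvex functions, passing saddle points from a random start can take exponential time [6].

We show that the answer is negative for every constant overrelaxation factor. It becomes positive, with the Lanczos order, if the factor is raised slowly and conditions (2.2), (2.4) and (2.5) below hold. The iteration has no restarts or inner loops, and only its starting vector is random. We know of no published bound of this order for the SOR eigenvalue iteration started above $\lambda_2$.

Several ingredients have earlier sources. SOR was viewed as a damped wave equation by Garabedian [7], and our factors correspond to the friction proportional to $1/s$ studied in [4, 16]. Variable factors, and the doubling of a system to make it two-cyclic, appear in Golub and Varga [9]. We also use Young's diagonal scaling [18] and a subdivision of analytic curves modeled on Yomdin's [17].

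Section 2 states the algorithm and the main theorem, and Section 3 gives two estimates for a single orbit. In Section 4 we show that a slowly converging orbit is exponentially sensitive to its start, and that such sensitivity is improbable. Section 5 derives the rates and the lower bound. Section 6 applies them to difference equations and Poisson solvers. Arithmetic is exact throughout.

## 2. FORMULATION OF THE ALGORITHM

Divide the unknowns into two nonempty groups and write

$$C(\mu):=A-\mu B=D(\mu)-E(\mu)-F(\mu),$$

with $D$ block diagonal, $E$ strictly block lower triangular, and $F=E^T$. In (1.2) take

$$V_s=\omega_s^{-1}D(\mu_s)-E(\mu_s). \tag{2.1}$$

If $D$ is diagonal, this is point SOR in the red–black ordering. We assume that, for some $d>0$ and $\kappa\ge1$,

$$\kappa^{-1}dB\le D(\lambda_1)\le dB \tag{2.2}$$

as quadratic forms. The relaxation factors start from the Gauss–Seidel value:

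$$\omega_s=\frac{2(s+k)}{s+2k},\qquad s=0,1,\dots. \tag{2.3}$$

The starting vector is Gaussian, not necessarily centered, and is scaled so that

$$\mathbb E\|x_0\|_B^2\le1,\qquad \operatorname{Cov}x_0\ge\sigma^2B^{-1},\qquad \sigma>0. \tag{2.4}$$

Thus it may be any given vector with a small random perturbation.

**THEOREM 1.** *There are $c_0,K>0$, depending only on $\kappa$, with the following property. Assume (2.1)–(2.4), let $\delta,\epsilon\in(0,1)$, and let*

$$k\ge K\log\frac{n}{\sigma\delta\epsilon}.$$

*Outside an event of probability at most $\delta$, the condition*

$$\mu_0-\lambda_1\le c_0d \tag{2.5}$$

*implies that the iteration is well defined and that*

$$\mu_s-\lambda_1\le d\Big(\frac{k}{s+k}\Big)^2,\qquad 0\le s\le k\epsilon^{-1/2}. \tag{2.6}$$

At the last of these steps the error is at most $\epsilon d$. We shall see that $d$ is comparable to $\lambda_n-\lambda_1$. Hence the smallest admissible $k$ gives the Lanczos order whenever $1/\sigma$, $1/\delta$ and $1/\epsilon$ are bounded by powers of $n$.

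Condition (2.5) is Ruhe's SOR requirement $\mu_0<\min a_{ii}/b_{ii}$ with a smaller constant. It involves neither $\lambda_2$ nor an angle to an eigenvector. The proof gives poor values of $c_0$ and $K$, and we do not estimate them.

The proof is completed in Section 5. We first fix notation.

**Normalization.** Replace $A$ by $(A-\lambda_1B)/d$ and make a block diagonal congruence. We may then assume

$$\lambda_1=0,\qquad d=1,\qquad D(0)=I,\qquad I\le B\le\kappa I.$$

Write $|\cdot|$ for the Euclidean norm and $|y|_A^2=(Ay,y)$. Let $u$ be a unit null vector of $A$, and put $J=\operatorname{diag}(I,-I)$. Since $JAJ=2I-A$, the extreme eigenvalues of $A$ are $0$ and $2$. In particular, $|Ay|^2\le2|y|_A^2$ and $2/\kappa\le\lambda_n\le2$.

Constants in $O(\cdot)$ and $\asymp$, and positive constants called $c$, depend only on $\kappa$. The number $\eta>0$ is sufficiently small in terms of $\kappa$, and $k\ge\eta^{-2}$. Constants in $O_\eta(\cdot)$ may also depend on $\eta$. Put

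$$\gamma_t=\frac1{\omega_t}-\frac12,\qquad \tau_t=\frac1{\gamma_t}=2+\frac{2t}k,$$

$$p_t=x_t-x_{t+1},\qquad v_t=\frac{|p_t|}{|x_t|},\qquad \Delta_t=\mu_t-\mu_{t+1},\qquad G_s=\sum_{t<s}\tau_t\mu_t.$$

We write $C_t=C(\mu_t)$ and $D_t=D(\mu_t)$, and denote by $W_t$ the matrix $V_t$ with shift $0$. For all sufficiently small shifts, real or complex, $V_t$ and $V_t^{-1}$ are $O(1)$.

**Two identities.** The two-block structure gives

$$V=\gamma D+\tfrac12C+\tfrac14(CJ-JC), \tag{2.7}$$

and therefore

$$|(Vy,z)-\gamma(Dy,z)|\le|Cy||z|+|y||Cz|. \tag{2.8}$$

Next let $V,C,D$ be any real matrices with $C$ symmetric and $V+V^T-C=2\gamma D$. If $Vq=-Cy+g$, expansion gives

$$(C(y+q),y+q)=(Cy,y)-2\gamma(Dq,q)+2\operatorname{Re}(g,q). \tag{2.9}$$

With $g=0$ this is the descent identity of [15]. For small $\mu_0$ it shows that the quotients are nonincreasing and the iteration is defined. Since $|C_tx_t|=O(\mu_t^{1/2})|x_t|$, we obtain

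$$v_t=O(\mu_t^{1/2}),\qquad \Delta_t=\frac{2\gamma_t(D_tp_t,p_t)}{\|x_{t+1}\|_B^2}\asymp\gamma_tv_t^2. \tag{2.10}$$

If $\mu_s>0$, we may sum the inequality $v_t\le\tau_t\mu_t/20+5\gamma_tv_t^2/\mu_t$. Using $\Delta_t/\mu_t\le\log(\mu_t/\mu_{t+1})$, we find

$$\log(|x_s|/|x_0|)\le G_s/20+O(\log(1/\mu_s)). \tag{2.11}$$

Call a real orbit *regular up to $s$* if $\mu_t\le\eta^2\gamma_t^2$ for all $t\le s$. Along such an orbit,

$$v_t=O(\eta\gamma_t),\qquad \|V_{t+1}-V_t\|=O(\Delta_t+\gamma_t^2/k). \tag{2.12}$$

Theorem 1 will follow by showing that regularity persists.

## 3. TWO ESTIMATES ALONG AN ORBIT

The first estimate says that a regular orbit oscillates very little. It uses an energy with a cross term, as is customary for damped waves. Define

$$e_t=\frac{\tau_t^2|p_t|_A^2}{|x_t|^2},\qquad R_t=\frac{\tau_t\big(|p_{t+1}-p_t|^2+|Ap_t|^2\big)}{|x_t|^2}.$$

**LEMMA 1.** *For an orbit regular up to $s$, there are numbers $\Lambda_t\asymp e_t+\eta^{1/2}\mu_t$ such that, for $t<s$,*

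$$\Lambda_t-\Lambda_{t+1}\ge c\big(R_t+\eta^{1/2}\gamma_t(e_t+v_t^2)\big), \tag{3.1}$$

$$\Lambda_t=O(\eta^2\gamma_t^2),\qquad R_t=O(\eta^2\gamma_t^3),\qquad \sum_{t<s}\tau_t\Lambda_t=O(1+\eta^{1/2}G_s). \tag{3.2}$$

*This holds for any factors with $\tau_0=2$ and $0\le\tau_{t+1}-\tau_t\le2/k$.*

*Proof.* Scale the orbit so that $|x_t|=1$, omit the index $t$, and put $q=p_{t+1}-p$. We have

$$V_{t+1}p_{t+1}=(V-C)p+\Delta Bx_{t+1}.$$

Hence $|p_{t+1}|=O(v)$, and (2.10) and (2.12) give

$$Wq=-Ap+g,\qquad |g|=O(\eta\gamma^2v). \tag{3.3}$$

By (2.9),

$$|p_{t+1}|_A^2\le|p|_A^2-\gamma|q|^2+O(\eta^2\gamma^3v^2).$$

Also $W=\gamma I-\frac12J+\frac12A(I+J)$. Take the inner product of (3.3) with $p$ and use $|Ap|=O(|q|+|g|)$. This yields

$$|p|_A^2=\tfrac14\big[(Jp_{t+1},p_{t+1})-(Jp,p)\big]+O(|q|^2+\gamma^2v^2).$$

Let $j_t=\tau_t(Jp_t,p_t)/(4|x_t|^2)$. Since $AJ+JA=2J$, we have $(Jp,p)=(JAp,p)$, so $|j_t|\le e_t+v_t^2$. Replacing $\tau_t,|x_t|$ by $\tau_{t+1},|x_{t+1}|$ introduces factors $1+O(\eta\gamma)$. The last two displays therefore give

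$$e_{t+1}\le e-\tau|q|^2+O(\eta\gamma)(e+v^2),$$

$$j_{t+1}\ge j+\tfrac12\gamma e-O(\tau|q|^2+\gamma v^2).$$

Set $\Lambda_t=e_t+\eta^{1/2}(M\mu_t-j_t)$, with $M$ large in terms of $\kappa$. By (2.10) it has the stated size, and

$$\Lambda_t-\Lambda_{t+1}\ge\tfrac12\tau|q|^2+c\eta^{1/2}\gamma(e+v^2).$$

Together with (3.3), this proves (3.1).

For $X_t=\tau_t^2\Lambda_t$, inequality (3.1) implies

$$X_{t+1}\le(1-c\eta^{1/2}\gamma_t)X_t+O(\eta\tau_t\mu_t),\qquad X_0=O(\eta^2).$$

Since $\tau_t\mu_t\le\eta^2\gamma_t$, induction gives $X_t=O(\eta^2)$. Summation gives the last estimate in (3.2). Finally, (3.3) gives $R_t=O(\gamma_te_t+\eta^2\gamma_t^3v_t^2)=O(\eta^2\gamma_t^3)$. ∎

For $\ell>0$, call an interval of indices $[a,b]$ an *$\ell$-block* if

$$500\le\ell\sum_{a\le t<b}\tau_t\le501,\qquad \ell\tau_b^2\le\eta.$$

An $\ell$-block starts at every $a$ with $\ell\tau_a^2\le4\eta^2$. Indeed, take the first $b$ at which the weighted sum reaches $500$. From $\tau_{t+1}^2-\tau_t^2\le6\tau_t/k$ we get $\ell\tau_b^2=O(\eta^2)$, so the last term is at most $1$.

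We shall use the norm and the smoothed residual

$$\|y\|_\ell^2=|y|^2+2|y|_A^2/\ell,\qquad f(x)=(A+\ell I)^{-1}C(\mu(x))x.$$

Note that

$$x-f(x)=(A+\ell I)^{-1}(\ell I+\mu(x)B)x. \tag{3.4}$$

**LEMMA 2.** *Suppose that a real orbit satisfies $\mu_a\le\ell$ and $\mu_a-\mu_b\le\eta\ell$ on an $\ell$-block. Then*

$$|(C_ax_a,u)|=O(\eta^{1/2})\ell|x_a|,\qquad \|f(x_a)\|_\ell=O(\eta^{1/4})|x_a|.$$

*Proof.* Let $|x_a|=1$. By (2.10) and Cauchy's inequality, $\sum v_t=O(\eta^{1/2})$ over the block. Thus $|x_t-x_a|=O(\eta^{1/2})$. For a real vector $z$, put $Z=\ell|z|+|Az|$. Then

$$(C_tx_t,z)=(C_ax_a,z)+O(\eta^{1/2}Z).$$

On the other hand, (2.7) gives

$$(C_tx_t,z)=(V_tp_t,z)=-\tfrac14(Ax_t-Ax_{t+1},Jz)+O\big(v_t(\gamma_t|z|+Z)\big).$$

Multiply by $\ell\tau_t$ and sum. The error terms contribute $O(\eta^{1/2}Z)$. Since $|Ax_t|=O(\ell^{1/2})$ and $\tau_t$ is monotone, summation by parts bounds the other terms by $O(\ell^{3/2}\tau_b|z|)=O(\eta^{1/2}Z)$. Consequently,

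$$|(C_ax_a,z)|=O(\eta^{1/2}Z).$$

The first assertion is the case $z=u$. For the second, take $z=x_a-f$, where $f=f(x_a)$. Then $Z=O(\ell)$ by (3.4), and $(C_ax_a,z)=-((A+\ell I)f,f)$. ∎

## 4. DEPENDENCE ON THE STARTING VECTOR

We bound the derivative of the nonlinear map $x_0\mapsto x_s$ from below and from above.

**LEMMA 3.** *Let the orbit be regular up to $s$, with $\mu_s>0$ and $|(C_sx_s,u)|\le\mu_s|x_s|/20$. Then*

$$\log\|\partial x_s/\partial x_0\|\ge G_s/4-O_\eta(\log(1/\mu_s)).$$

*Proof.* We construct a solution of the adjoint recurrence

$$w_t=(\partial x_{t+1}/\partial x_t)^Tw_{t+1}$$

that grows as $t$ decreases. Each sweep is homogeneous of degree one, so $(w_t,x_t)$ is independent of $t$.

*Step 1: the adjoint is a forced SOR iteration.* Put

$$z_t=V_t^{-T}w_t,\qquad \beta_t=\frac{(Bx_t,z_t)}{\|x_t\|_B^2},\qquad \hat z_t=z_t-\tfrac12\beta_tJp_t,\qquad U_t=R_t+\frac{\gamma_t^3}{k^2}.$$

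When estimating a single step, we scale so that $|x_t|=1$, omit the index $t$, and write

$$\chi=\eta\gamma v+(\gamma U)^{1/2}.$$

The quantities $v^2$, $\|V_{t+1}-V\|$, $|p_{t+1}-p|$ and $|Cp|$ are all $O(\chi)$.

Differentiate $Vp=Cx$, using $\nabla\mu=2Vp/\|x\|_B^2$. With $V'=\partial V/\partial\mu$ and $\tilde z=V^{-T}V_{t+1}^Tz_{t+1}$, we obtain

$$V^Tz_t=(V^T-C)\tilde z+2\frac{(Bx+V'p,\tilde z)}{\|x\|_B^2}Vp.$$

It follows that

$$V^Tz_t-(V^T-C)z_{t+1}=2\beta_{t+1}Vp+O(\chi)|z_{t+1}|.$$

Now $|\beta_t-\beta_{t+1}|=O(|z_t-z_{t+1}|+v|z_{t+1}|)$, and (2.7) gives

$$2Vp-\tfrac12CJp=2\gamma Dp+(I-\tfrac12J)Cp.$$

Passing to $\hat z$ thus reduces the main forcing term by a factor $\gamma$:

$$V^T\hat z_t-(V^T-C)\hat z_{t+1}=2\gamma\beta_{t+1}Dp+O\big(v|z_t-z_{t+1}|+\chi|z_{t+1}|\big). \tag{4.1}$$

*Step 2: scaling out the growth.* Define

$$\theta_t=\tfrac12\mu_t-\eta^{-1/4}\sum_{t\le j<s}U_j.$$

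By Lemma 1 and (2.3),

$$\sum_{t\le j<s}U_j=O(\Lambda_t+\gamma_t^2/k),\qquad U_t=O(\eta^2\gamma_t^3),\qquad \theta_t=O(\eta\gamma_t^2). \tag{4.2}$$

Let $a_t$ be the root near zero of

$$2\gamma_t\sinh2a_t+\cosh2a_t-1=\theta_t.$$

The derivative of the left side with respect to $a_t$ is $4\gamma_t+O(|a_t|)$. Hence

$$4a_t=\tau_t\theta_t(1+O(\eta))=O(\eta\gamma_t), \tag{4.3}$$

$$|a_t-a_{t+1}|=O(\tau\Delta+\eta^{-1/4}\tau U+\gamma^2/k)=O(\chi).$$

Define $\phi_t$ and $y_t$ by

$$\phi_s=1,\qquad \phi_t=e^{4a_t}\phi_{t+1},\qquad \hat z_t=\phi_te^{a_tJ}y_t.$$

Then $z_t=\phi_t(I+O(\eta\gamma_t))y_t$, and $y_t$ is an invertible linear function of $w_t$.

Multiply (4.1) by $\phi_{t+1}^{-1}e^{-2a}e^{-aJ}$. The map $X\mapsto e^{-aJ}Xe^{aJ}$ fixes $D$, multiplies $E$ by $e^{2a}$, and multiplies $F$ by $e^{-2a}$. With $y=y_{t+1}$ and $q=y_t-y_{t+1}$, the result is

$$\hat Vq=-\hat C_ty+g,\qquad \hat V=e^{2a}(\gamma+\tfrac12)D-F,\qquad \hat C_t=C_t+\theta_tD_t, \tag{4.4}$$

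where

$$g=2\gamma\beta Dp+O(\eta\gamma|q|+\chi|y|),\qquad \beta=\frac{(Bx_{t+1},y)}{\|x_{t+1}\|_B^2}.$$

Moreover,

$$\hat V+\hat V^T-\hat C_t=(2\gamma\cosh2a+\sinh2a)D=2\gamma(1+O(\eta))D.$$

We shall show that $Q_t=(\hat C_ty_t,y_t)$ stays negative and bounded away from zero.

*Step 3: the terminal vector.* Since $(w_t,x_t)=(z_t,V_tx_t)$, inequality (2.8) gives

$$\tau_t(w_t,x_t)/\phi_t=(y_t,x_t)+O(\eta|y_t|+\tau_t|Ay_t|)|x_t|. \tag{4.5}$$

Take $|x_s|=1$. The left side at $t=s$ is a linear functional of $y_s$. Its values at $u$ and $x_s$ are $(u,x_s)+O(\eta)$ and $1+O(\eta)$. We can therefore arrange $(w_s,x_s)=0$ by choosing

$$y_s=u+\alpha x_s,\qquad \alpha=-(u,x_s)+O(\eta).$$

Then $|\alpha|\le2$ and $|y_s|\le1+O(\eta)$, so

$$Q_s=(C_su,u)+2\alpha(C_sx_s,u)+\tfrac12\mu_s(D_sy_s,y_s)\le-\mu_s/4.$$

Now $(w_t,x_t)=0$ for every $t$. Whenever $Q_t\le0$, (4.2) gives $|y_t|_A^2=O(\eta\gamma_t^2)|y_t|^2$, and (4.5) gives

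$$|(y_t,x_t)|=O(\eta^{1/2})|y_t||x_t|. \tag{4.6}$$

*Step 4: monotonicity.* Apply (2.9) to (4.4). Use

$$(\gamma U)^{1/2}|y||q|\le\eta^{1/8}\gamma|q|^2+\eta^{-1/8}U|y|^2$$

and complete the square in $q$. This gives

$$Q_t\le(\hat C_ty,y)+2\gamma\beta^2(Dp,p)+O(\eta^{1/8}\Delta+\eta^{-1/8}U)|y|^2.$$

By (2.10), the middle term equals $\Delta\beta^2\|x_{t+1}\|_B^2$. Furthermore,

$$\hat C_t-\hat C_{t+1}=-\Delta B+(\tfrac12\Delta-\eta^{-1/4}U)D+O(\eta\Delta).$$

For small $\eta$, the terms containing $U$ have a nonpositive sum. Hence

$$Q_t-Q_{t+1}\le-\Delta\|y-\beta x_{t+1}\|_B^2+\big(\tfrac12+O(\eta^{1/8})\big)\Delta|y|^2.$$

If $Q_{t+1}\le0$, then (4.6) and $B\ge I$ give $\|y-\beta x_{t+1}\|_B^2\ge(1-O(\eta))|y|^2$. Thus $Q_t\le Q_{t+1}$, and by induction $Q_0\le-\mu_s/4$.

It follows that $|w_0|\ge c\phi_0\mu_s^{1/2}$, whereas $|w_s|=O(1)$. Finally, (3.2), (4.2) and (4.3) give

$$\log\phi_0=\sum_{t<s}4a_t\ge\big(\tfrac12-O(\eta^{1/4})\big)G_s-O_\eta(\log\tau_s).$$

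Since $\tau_s\le\mu_s^{-1/2}$, the lemma follows. ∎

For the upper bound we extend the iteration to complex vectors by $\mu(x)=x^TAx/x^TBx$. Norms remain Hermitian. For real $x\ne0$ with $\mu(x)\le\ell\le\eta$, put

$$\mathcal N(x)=\{x'\in\mathbb C^n:\|x'-x\|_\ell\le r_0|x|\}.$$

For small $r_0$, estimates of the numerator and denominator show that $\mu$ is holomorphic there, with Lipschitz constant $O(\ell/|x|)$ in the norm $\|\cdot\|_\ell$. Fix $r_0=r_0(\kappa)<1/2$ so that $\mu$ varies by at most $\ell/4$ on $\mathcal N(x)$.

**LEMMA 4.** *There is $\Gamma=\Gamma(\kappa)\ge2$ such that the following holds with $r=r_0/\Gamma$. Let $[a,b]$ be an $\ell$-block, let $x_t$ be a real orbit with $\mu_a\le\ell$, and let $\|x'_a-x_a\|_\ell\le r|x_a|$. Then, for $a\le t\le b$:*

*(i) the orbit of $x'_a$ is defined, and $x'_t\in\mathcal N(x_t)$;*

*(ii) if $\|f(x'_a)\|_\ell\le r|x_a|/(10\Gamma)$, then $\|x'_t-x'_a\|_\ell\le r|x_a|/10$.*

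*Proof.* Suppose that $W_tq=-Ay+g$. Combine (2.9) with

$$|y+q|^2\le(1+\ell\tau_t)|y|^2+2(\gamma_t/\ell)|q|^2,$$

which holds because $\ell\le\gamma_t$. We obtain

$$\|y+q\|_\ell^2\le(1+\ell\tau_t)\|y\|_\ell^2+2\tau_t|g|^2/\ell. \tag{4.7}$$

A sweep can be written as

$$W_t(x_{t+1}-x_t)=-Ax_t+g_t(x_t),\qquad g_t(x)=(A-W_tV^{-1}C)x,$$

where $V$ and $C$ are evaluated at $\mu(x)$. The matrix in parentheses is holomorphic and bounded on a fixed disc of shifts, and it vanishes at shift $0$. Hence

$$|g_t(x')-g_t(x'')|=O(\ell)\|x'-x''\|_\ell$$

on each set $\mathcal N(x)$.

Apply (4.7) to $x'_t-x_t$. As long as $x'_t\in\mathcal N(x_t)$, its squared norm grows by a factor at most $1+O(\ell\tau_t)$ per step. The product of these factors is $O(1)$. Also $|x_t|\asymp|x_a|$, since $\sum v_t=O(1)$ on the block. For large $\Gamma$, induction proves (i).

For (ii), let $f=f(x'_a)$. Since $W_tV^{-1}=I+O(\ell)$,

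$$-Ax'_a+g_t(x'_a)=-W_tV^{-1}(A+\ell I)f=-Af+O(\ell|f|).$$

As long as $x'_t\in\mathcal N(x_a)$, the vector $y_t=x'_t-x'_a+f$ therefore satisfies (4.7) with $|g|=O(\ell)(\|y_t\|_\ell+\|f\|_\ell)$. Thus $\|y_t\|_\ell=O(\|f\|_\ell)$ on the block, and induction proves (ii) for large $\Gamma$. ∎

**LEMMA 5.** *Let $x_0(\zeta)$ be a real line parametrized by arc length. Let $I_0$ be an interval of half-length $\varrho_0$ containing a point at which $\mu_0\le\eta^2/4$ and $|x_0|\ge\varrho_0/\eta^2$. Let $0<\ell_*<\eta^2$ and $0<\delta'<1$. Outside a subset of $I_0$ of relative measure at most $\delta'$,*

$$\log\frac{\varrho_0|dx_s/d\zeta|}{|x_s|}\le\frac{G_s}{20}+O_\eta\Big(\log\frac1{\ell_*\delta'}\Big)$$

*for every $s$ such that the orbit is regular up to $s$ and $\mu_s\ge\ell_*$.*

*Proof.* Let $I$ be an interval with center $\zeta_I$ and half-length $\varrho$. The *deviation* of $x_t$ on a disc about $\zeta_I$ is

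$$\sup_\zeta\|x_t(\zeta)-x_t(\zeta_I)\|_\ell/|x_t(\zeta_I)|.$$

Call $(I,t,\ell)$ a *state* if $\mu_t\le\ell$ on $I$, and $x_t$ is holomorphic with deviation at most $r$ on the disc of radius $4\varrho$. The triple $(I_0,0,\eta^2)$ is a state: its deviation is $O(\eta)$, and the variation of $\mu_0$ is at most $\eta^2/4$.

Suppose that the deviation is at most $r'\le1/2$ on the disc of radius $3\varrho$, and divide $I$ into $m\ge4$ equal parts. By Cauchy's estimate, each part has deviation at most $8r'/m$ on its own disc of radius $4\varrho/m$. We use this to build a tree of states.

*Construction.* Stop if $\ell<\ell_*$. If $\mu_t\le\ell/2$ throughout $I$, make a *level move*: halve $\ell$ and divide $I$ into 16 parts. These are states, since the norm increases by at most $\sqrt2$.

Otherwise $\mu_t\ge\ell/4$ throughout $I$. Stop if $\ell\tau_t^2>4\eta^2$. In the remaining case, take an $\ell$-block $[t,b]$ and advance the time to $b$ in one of two ways.

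*Active move.* Suppose that $\mu_t-\mu_b>\eta\ell$ on at least half of $I$. By Lemma 4(i), we can divide $I$ into $O(1/\eta)$ equal parts that are states at time $b$, and on each of which $\mu_t$ and $\mu_b$ vary by at most $\eta\ell/4$. On at least half of these parts, $\mu_t-\mu_b>\eta\ell/2$ everywhere. Call those parts *successful*.

*Quiet move.* Otherwise Lemma 2 gives $\|f(x_t(\zeta))\|_\ell=O(\eta^{1/4})|x_t(\zeta_I)|$ on half of $I$. By (3.4), the same quantity is $O(|x_t(\zeta_I)|)$ on the disc of radius $4\varrho$.

Now, uniformly bounded holomorphic functions on $|\zeta|<4$ that tend to zero uniformly on subsets of $[-1,1]$ of measure at least $1$ tend to zero uniformly on $|\zeta|\le3$. Indeed, they form a normal family, and every limit vanishes on a set of positive measure. Apply this to linear functionals of $f$ of norm one. For small $\eta$, independently of $n$, the hypothesis of Lemma 4(ii) then holds on the disc of radius $3\varrho$.

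The deviation of $x_b$ on that disc is consequently at most $2r$. Division into 16 parts produces states at time $b$.

*Counting.* The tree is finite. A branch has $O(\log(1/\ell_*))$ level moves. Each success starts from $\mu\ge\ell_*/4$ and multiplies $\mu$ by at most $1-\eta/2$. A branch therefore has at most $P=O_\eta(\log(1/\ell_*))$ successes.

For $\zeta$ uniform in $I_0$, the quantity

$$(4/3)^{\#\text{active moves}}\;2^{-\#\text{successes}}$$

is a supermartingale along its branch. Hence the probability of at least $j$ active moves is at most $2^P(3/4)^j$. Outside relative measure $\delta'$, their number is $O_\eta(\log(1/(\ell_*\delta')))$.

Take such a point $\zeta$ and an index $s$ as in the statement. Its branch cannot stop at a time $t\le s$. For $\ell\ge\mu_t\ge\ell_*$, and when no level move is possible we have $\ell\le4\mu_t\le4\eta^2\gamma_t^2$. The branch thus reaches a block with $t\le s<b$. Let $\varrho$ be its half-length at the start of this block.

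Every earlier block either halves $\mu$ or contributes at least $500/8$ to $G_s$. There are therefore at most $8G_s/500+\log_2(1/\ell_*)$ earlier blocks. Since $(8\log16)/500<1/20$,

$$\log(\varrho_0/\varrho)\le G_s/20+O_\eta(\log(1/(\ell_*\delta'))).$$

Lemma 4(i) and Cauchy's estimate give $|dx_s/d\zeta|\le|x_s|/\varrho$, which completes the proof. ∎

## 5. RATE OF CONVERGENCE

*Proof of Theorem 1.* Fix $\eta$ as above, and put

$$c_0=\eta^2/64,\qquad \ell_*=\eta^2\epsilon/16,\qquad L=\log\frac n{\sigma\delta\epsilon}.$$

By (2.4), we may write $x_0=\bar x+\sigma'\xi$, where $\sigma'=\sigma/\sqrt\kappa$ and $\xi$ is standard Gaussian and independent of $\bar x$. Except with probability $\delta/2$,

$$\sigma'\delta/4\le|x_0|\le2\delta^{-1/2}.$$

Fix a coordinate $i$, and condition on $\bar x$ and the other coordinates of $\xi$. Divide the resulting line into intervals of half-length $\varrho_0=\eta^2\sigma'\delta/4$. The conditional density $\varphi$ is unimodal, and $\sum_I|I|\sup_I\varphi\le2$.

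Apply Lemma 5 with $\delta'=\delta/(4n)$ to every interval that satisfies its hypothesis. The exceptional probability, summed over $i$, is at most $\delta/2$. Together with (2.11), this shows that outside an event of probability $\delta$,

$$\log\|\partial x_s/\partial x_0\|\le G_s/10+O_\eta(L) \tag{5.1}$$

whenever the orbit is regular up to $s$ and $\mu_s\ge\ell_*$.

Take a start outside this event with $\mu_0\le c_0$. Suppose that regularity first fails at $m\le k\epsilon^{-1/2}$. Then

$$\sqrt\epsilon/4\le\gamma_m<1/8,\qquad \mu_m>\ell_*.$$

Put $\ell=4\eta^2\gamma_m^2$. The indices $t<m$ with $\gamma_t\le2\gamma_m$ form an interval of length at least $k/(5\gamma_m)$, on which $\ell/4<\mu_t\le\ell$. For large $K$, this interval contains at least $c\eta^2k$ consecutive $\ell$-blocks. At most $1/\eta$ of them lower $\mu$ by more than $\eta\ell$.

Hence some block in the second half satisfies the hypothesis of Lemma 2. At its initial index $s$,

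$$G_s\ge c\eta^2k,\qquad |(C_sx_s,u)|\le\mu_s|x_s|/20.$$

But Lemma 3 and (5.1) give $G_s=O_\eta(L)$. This contradicts $k\ge KL$ for large $K$. Thus the orbit is regular up to $k\epsilon^{-1/2}$, which implies (2.6). ∎

If $\lambda_1$ is simple, we may stop raising the factor. Let $\nu$ be the second smallest eigenvalue of $D(\lambda_1)^{-1}(A-\lambda_1B)$. By the minimax principle,

$$(\lambda_2-\lambda_1)/d\le\nu\le\kappa(\lambda_2-\lambda_1)/d.$$

**THEOREM 2.** *Assume (2.1), (2.2), (2.4) and $\lambda_1<\lambda_2$. Let $\delta\in(0,1)$ and $0<\bar\gamma\le\min(1/2,\sqrt\nu)$, and use*

$$\omega_s=\min\Big(\frac{2(s+k)}{s+2k},\ \frac2{1+2\bar\gamma}\Big),\qquad k\ge2K\log\frac n{\sigma\delta\bar\gamma}.$$

*Outside an event of probability at most $\delta$, condition (2.5) implies*

$$\mu_s-\lambda_1\le d\bar\gamma^2e^{-c(\bar\gamma s-k)},\qquad s\ge k/\bar\gamma,$$

*where $c>0$ depends only on $\kappa$.*

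*Proof.* The preceding proof, with $\epsilon=\bar\gamma^2$, gives regularity until the factor becomes constant. This happens by time $k/\bar\gamma$. Regularity then persists because $\mu_t$ is nonincreasing.

At a later step, let $|x|=1$ and let $x^\perp$ be the orthogonal projection of $x$ on the range of $A$. Then $|x^\perp|\le\tau|x|_A$ and $Wp=Ax+O(\mu)$. By (2.8) with shift $0$,

$$|x|_A^2=(Ax,x^\perp)=O\big((\gamma v+|Ap|+\mu)|x^\perp|+v|Ax|\big).$$

Since $\mu\le|x|_A^2$ and $\tau\mu\le\eta\mu^{1/2}$, it follows that $\mu_t=O(e_t+v_t^2)$. Now (3.1) gives

$$\Lambda_{t+1}\le(1-c\eta^{1/2}\bar\gamma)\Lambda_t.$$

The assertion follows from (3.2) and $\mu_t=O(\eta^{-1/2}\Lambda_t)$. ∎

For $n\ge3$, the asymptotically optimal factor of [15] is

$$\omega_c=\frac2{1+\sqrt{\nu(2-\nu)}}.$$

It is an admissible final value, with $\bar\gamma\asymp\sqrt\nu$. When it is approached as in Theorem 2, accuracy $\epsilon d$ takes

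$$O\Big(\nu^{-1/2}\log\frac n{\sigma\delta\nu\epsilon}\Big)$$

sweeps in all. If it is used from the outset, the whole speedup can be lost.

**THEOREM 3.** *Let*

$$A=\begin{pmatrix}I&-S\\-S&I\end{pmatrix},\qquad S=\operatorname{diag}(1,1-2\epsilon),\qquad B=\operatorname{diag}(1,2,1,2).$$

*For small $\epsilon>0$, we have $\lambda_1=0$ and $\lambda_2=\epsilon$, and (2.2) holds with $d=1$, $\kappa=2$. For each $c_1>0$ there are a nonempty open set $\mathcal U\subset\mathbb R^4$ and $c_2>0$ with the following property. For all sufficiently small $\epsilon$, all $x_0\in\mathcal U$, and every constant $\omega\in[1,2)$,*

$$\mu_0\le c_1,\qquad \mu_s>\epsilon/2\quad\text{for }s\le c_2/\epsilon.$$

The set $\mathcal U$ is independent of $\epsilon$ and $\omega$. A fixed Gaussian distribution concentrated near one of its points therefore exhibits the delay with probability as close to one as desired.

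*Proof.* We may assume that $c_1$ is small. Write $x_s=(y_{2s},z_{2s},y_{2s+1},z_{2s+1})$, and put

$$g=2-\omega,\qquad a_i=y_{i+1}/y_i,\qquad b_i=z_{i+1}/z_i,\qquad Z_s=y_{2s}/z_{2s}.$$

For $i=2s+1$ and $i=2s+2$, the iteration reads

$$a_i=\omega j_y-\frac{1-g}{a_{i-1}},\qquad b_i=\omega j_z-\frac{1-g}{b_{i-1}},\qquad j_y=\frac1{1-\mu_s},\quad j_z=\frac{1-2\epsilon}{1-2\mu_s}.$$

Let $\mathcal U$ consist of the positive vectors with $Z_0<1/4$ and $1<a_0<b_0<2$ whose quotient at $\epsilon=0$ lies in $(c_1/3,2c_1/3)$. Taking the $y$ entries small shows that it is nonempty. For small $\epsilon$ we have $c_1/3<\mu_0<c_1$, and $1\le a_i\le3$ for all $i$.

While $\mu_s\ge2\epsilon$, we have $j_z-j_y\ge\mu_s-2\epsilon$. By induction, $b_i-a_i\ge\mu_s-2\epsilon$ and $b_i\le3$. Let $s_1$ be the first index with $\mu_{s_1}<2\epsilon$; if there is none, we are done. Since $\Delta_s=O(g\mu_s)$ by (2.10),

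$$\sum_{s<s_1}(\mu_s-2\epsilon)\ge\tfrac12\sum_{\mu_s\ge4\epsilon}\mu_s\ge c(\mu_0-4\epsilon)/g.$$

Consequently $Z_{s_1}\le\frac14e^{-2c_3/g}$, where $c_3>0$ depends only on $c_1$.

Consider the subsequent sweeps for as long as $Z_s\le\frac14e^{-c_3/g}$. During them,

$$\mu_s\ge\epsilon(1-5Z_s^2)>\epsilon/2,\qquad 1-j_z\le20\epsilon Z_s^2\le g^2/8.$$

The last inequality holds for small $\epsilon$, uniformly in $g\in(0,1]$. Because

$$\frac{1-g}{1-g/2}\le1-\frac g2-\frac{g^2}4,$$

the bound $b_i\ge1-g/2$ is preserved. Also $j_y-j_z\le3\epsilon$, so

$$(a_i-b_i)_+\le6\epsilon+(1-g/2)(a_{i-1}-b_{i-1})_+.$$

Thus $a_i-b_i\le12\epsilon/g$, and $Z_{s+1}\le e^{48\epsilon/g}Z_s$. At least $c_3/(48\epsilon)$ sweeps are needed before $Z_s$ exceeds $\frac14e^{-c_3/g}$. ∎

## 6. TWO EXAMPLES

We return to the two settings considered in [15].

**EXAMPLE 1.** *Point SOR.* Take the five-point discretization, with mesh size $h$, of

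$$-\nabla\cdot(a\nabla\phi)+P\phi=\lambda m\phi$$

on a rectangle with Dirichlet conditions. Suppose that $P$ is bounded, and that $a$ and $m$ are bounded above and away from zero. For small $h$, (2.2) holds with $d$ of order $h^{-2}$ and $\kappa$ independent of $h$.

Condition (2.5) eventually admits every start with quotient $o(h^{-2})$. Examples are the vector of ones and the second eigenvector, each perturbed by white noise of relative size $h$. If $\lambda_2-\lambda_1$ is bounded below, Theorem 2 with $\bar\gamma$ a suitable multiple of $h$ gives any accuracy polynomial in $h$ in $O(h^{-1}\log(1/h))$ sweeps, with high probability.

**EXAMPLE 2.** *Preconditioners and Poisson solvers.* Now let (1.1) be any symmetric definite pencil. Suppose that

$$|\lambda_i|\le\rho,\qquad \kappa^{-1}T\le B\le T, \tag{6.1}$$

where $\rho>0$ and $T$ is symmetric and easy to invert. For a scalar $a$ and the factors (2.3), iterate

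$$\begin{aligned}
\hat\mu_s&=\frac{a\|y_s-z_s\|_T^2+2(Ay_s,z_s)}{\|y_s-z_s\|_T^2+2(By_s,z_s)},\qquad M_s=I-\frac{T^{-1}(A-\hat\mu_sB)}{a-\hat\mu_s},\\
y_{s+1}&=(1-\omega_s)y_s+\omega_sM_sz_s,\\
z_{s+1}&=(1-\omega_s)z_s+\omega_sM_sy_{s+1}.
\end{aligned} \tag{6.2}$$

A step uses two solves with $T$ and none with $B$.

**THEOREM 4.** *Under (6.1), there are $\alpha,K'>0$, depending only on $\kappa$, with the following property. Let $\delta,\epsilon\in(0,1)$, let $\xi,\xi'$ be independent standard Gaussian vectors, and take*

$$a=\alpha\rho,\qquad y_0=\xi+\frac{\delta^2}{\alpha n}\xi',\qquad z_0=\xi-\frac{\delta^2}{\alpha n}\xi',\qquad k\ge K'\log\frac{n\operatorname{cond}T}{\delta\epsilon}.$$

*Then, with probability at least $1-\delta$,*

$$\mu(y_s+z_s)-\lambda_1\le K'\rho\Big(\frac k{s+k}\Big)^2,\qquad 0\le s\le k\epsilon^{-1/2}.$$

*Proof.* Iteration (6.2) is block SOR for the pencil

$$\hat A=\begin{pmatrix}aT&A-aT\\A-aT&aT\end{pmatrix},\qquad \hat B=\begin{pmatrix}T&B-T\\B-T&T\end{pmatrix}.$$

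In the variables $(y,z)=(x+w,x-w)$, this is, up to a factor 2, the direct sum of $(A,B)$ and $(2aT-A,2T-B)$. For $\alpha\ge2$, the eigenvalues of the second summand are at least $a-\rho/2\ge\rho$. Thus the smallest eigenvalue is $\lambda_1$, and $\mu(x)\le\hat\mu$ whenever $x\ne0$.

Condition (2.2) holds with $d=\kappa(a-\lambda_1)$ and constant $2\kappa$. Except with probability $\delta/2$, we have $\|\xi'\|_T^2\le64n\delta^{-3}\|\xi\|_T^2$. This follows from Markov's inequality for $\|\xi'\|_T^2$ and the density bound for the component of $\xi$ along a top eigenvector of $T$. In that case,

$$\hat\mu_0-\lambda_1\le2\rho+4a\kappa\frac{\|w_0\|_T^2}{\|x_0\|_T^2}=O(a/\alpha).$$

For large $\alpha$, this implies (2.5). It also implies $\hat\mu_s\le\hat\mu_0<a-\rho/2$, so $y_s+z_s\ne0$.

After scaling, the start satisfies (2.4) with $\log(1/\sigma)=O(\log(n\operatorname{cond}T/\delta))$. Apply Theorem 1 with $\delta/2$. ∎

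For the Schrödinger matrix $L_h=-\Delta_h+P$ on a rectangle, shifted so that $0\le P\le\bar pI$, choose

$$A=-I,\qquad B=L_h,\qquad T=-\Delta_h+\bar pI.$$

If $\lambda_0$ is the smallest eigenvalue of $-\Delta_h$, then (6.1) holds with $\rho=1/\lambda_0$ and $\kappa=1+\bar p/\lambda_0$. The smallest eigenvalue of $L_h$ is therefore obtained to relative accuracy $\epsilon$, with probability at least $1-\delta$, by

$$O\Big(\epsilon^{-1/2}\log\frac1{h\delta\epsilon}\Big)$$

calls to a fast Poisson solver. The constant depends only on $\bar p$ and the rectangle. No separation of the eigenvalues is required, nor is the relation between that separation and the spread of $P$ assumed in [15, Theorem 3].
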